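# Two-Sided Low-Rank Approximation of 2D Maps Below the Factor Two of 2DSVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the approximation $A_i\approx LM_iR^\top$ of $n$ matrices, 2DSVD and its variants have squared error at most twice the optimum, and this is tight already for $n=2$. We lower the factor without enlarging the ranks and without assumptions on the data. A fixed number of eigendecompositions gives the factor $2-1/(150n)$. Rounding a convex relaxation gives $2-(4-\varepsilon)/n$ for large $n$. The constant 4 is the best that this relaxation permits, and under the Small-Set Expansion Hypothesis no efficient algorithm saves more than $O(1/\sqrt n)$. Improved factors for Tucker and tensor-train approximation follow.

## 1 Introduction

Given maps $A_1,\dots,A_n\in\mathbb R^{r\times c}$ and ranks $k,s$, the two-sided problem of Ye [23] is

$$J_3^{\rm opt}=\min_{L\in\mathbb R^{r\times k},\,R\in\mathbb R^{c\times s},\,M_i}J_3,\qquad J_3=\sum_{i=1}^n\|A_i-LM_iR^\top\|^2. \tag{1.1}$$

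Let $F=\sum_iA_iA_i^\top$ and $G=\sum_iA_i^\top A_i$ have eigenpairs $(\lambda_j,\mathbf u_j)$ and $(\zeta_j,\mathbf v_j)$, in decreasing order. The 2DSVD of Ding and Ye [7] takes $L=U_k=(\mathbf u_1,\dots,\mathbf u_k)$ and $R=V_s=(\mathbf v_1,\dots,\mathbf v_s)$. Their variants LRMi and RLMi keep one of these factors and optimize the other. With $t_F=\sum_{j>k}\lambda_j$ and $t_G=\sum_{j>s}\zeta_j$, all three methods satisfy

$$\max(t_F,t_G)\le J_3^{\rm opt}\le J_3\le t_F+t_G\le 2J_3^{\rm opt}. \tag{1.2}$$

This is the quantitative form of the near-optimality in [7, Theorems 5 and 6]. It is also the two-mode case of the bounds for the higher-order SVD [6], its sequential version [22], and TT-SVD [17].

Fahrbach and Ghadiri [8] showed that such bounds are tight for the standard algorithms. Their construction adapts to two $4\times4$ maps with $k=s=3$. In terms of matrix units, take

$$A_1=\sqrt{1+\varepsilon}\,(E_{11}+E_{23}+E_{32}),\qquad A_2=E_{34}+E_{43}.$$

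All three methods discard row 4 and column 4, with error 2, and the iterative updating of [7] stays there. Discarding row 1 and column 1 has error $1+\varepsilon$.

Whether a polynomial-time algorithm can improve the classical factors was asked in [8] and in [1, §6.1]. Colbrook and Stepaniants [4, Problem TR-04] present an algorithm that makes the tensor-train inequality strict on each input with positive optimum, by comparing several TT-SVD completions. The $(1+\varepsilon)$-approximations of [15] enlarge the ranks or take time exponential in them. We know of no earlier polynomial-time method for (1.1) with a margin below 2 that is uniform over the data, even for $n=2$.

In this paper we obtain such a margin for every $n$, independent of $r,c,k,s$. The guiding analogy is vertex cover, where the factor 2 can be lowered on graphs of bounded degree [12]. Here the number of maps plays the role of the degree.

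## 2 Approximation guarantees

**Definition.** An algorithm has *factor* $\varrho$ if $J_3\le\varrho J_3^{\rm opt}$ on every input, with $J_3$ replaced by its expectation for a randomized algorithm. We treat arithmetic, eigendecompositions and Gaussian sampling as exact.

We prove the following.

(S1) For every $n$, the factor $2-1/(150n)$ is achieved with a fixed number of $r\times r$ and $c\times c$ eigendecompositions (§4).

(S2) For every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, the factor $2-(4-\varepsilon)/n$ is achieved in polynomial time (§5).

(S3) The constant 4 cannot be increased by comparison with any lower bound that is additive under repetition of the data (§6).

(S4) For an absolute constant $C$, the factor $2-C/\sqrt n$ is hard to achieve under the Small-Set Expansion Hypothesis (§6).

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the Frobenius, operator and trace norms. An unindexed $A$ inside a norm stands for the whole family, so $\|PAQ\|^2=\sum_i\|PA_iQ\|^2$. For $\theta\in\mathbb R^n$ put $A_\theta=\sum_i\theta_iA_i$. Projectors are orthogonal. If $t_Ft_G=0$, then 2DSVD is optimal by (1.2), so we assume $t_F,t_G>0$.

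It is convenient to work with the discarded subspaces. Let

$$\mathcal X=\{0\preceq X\preceq I_r:\operatorname{Tr}X=r-k\},\qquad \mathcal Y=\{0\preceq Y\preceq I_c:\operatorname{Tr}Y=c-s\},$$

$$\Omega(X,Y)=\sum_i\operatorname{Tr}(XA_iYA_i^\top),\qquad J(X,Y)=\operatorname{Tr}FX+\operatorname{Tr}GY-\Omega(X,Y). \tag{2.3}$$

The *overlap* $\Omega$ is monotone in each positive semidefinite argument. For orthonormal $L,R$ and $M_i=L^\top A_iR$, we have $J_3=J(I-LL^\top,I-RR^\top)$.

Call any pair in $\mathcal X\times\mathcal Y$ a *candidate*. The function $J$ is affine in each argument. Minimizing first over $X$ and then over $Y$ therefore turns a candidate into a pair of projectors without increasing $J$, at the cost of two eigendecompositions. Our algorithms list candidates and apply this step to the best one.

Put $X_0=I-U_kU_k^\top$ and $Y_0=I-V_sV_s^\top$. The values of LRMi and RLMi are $\min_YJ(X_0,Y)$ and $\min_XJ(X,Y_0)$. Both solutions are always on our list, and $J_{\rm seq}$ denotes the smaller value.

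## 3 Bounding $J_3$ by a convex function

For a candidate $(X,Y)$ write

$$S=X^{1/2},\quad T=Y^{1/2},\quad f=\operatorname{Tr}FX,\quad g=\operatorname{Tr}GY,\quad D=\|SA-AT\|^2,$$

and define

$$K(X,Y)=f+g-\Omega(S,T)=\tfrac12(f+g+D). \tag{3.4}$$

Lieb's theorem [14] says that $\operatorname{Tr}(X^{1/2}BY^{1/2}B^\top)$ is jointly concave in $X,Y\succeq0$ for every $B$. Hence $K$ is convex. It equals $J$ on projectors, so $\min K\le J_3^{\rm opt}$.

Let $\lambda=\lambda_{k+1}$ and $\zeta=\zeta_{s+1}$, and fix a width $0<w<1$. We use two windows around the truncation point:

- $\Pi$ projects onto the $\mathbf u_j$ with $j\le k$ and $\lambda_j\le(1+w)\lambda$.
- $\Pi_-$ projects onto the $\mathbf u_j$ with $j>k$ and $\lambda_j\ge(1-w)\lambda$. Its rank is $a\ge1$.

Indices with $\lambda_j>(1+w)\lambda$ are *high*, and those with $\lambda_j<(1-w)\lambda$ are *low*. Define $\Pi'$, $\Pi'_-$ and $b$ from $G$ in the same way. Each statement about rows below has a column version, obtained by transposition.

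**Proposition 1.** For a candidate $(X,Y)$, let $\sigma=2K(X,Y)-J_{\rm seq}$ and $\Delta=f-t_F\ge0$. Then:

(a) $\Delta+D+\Omega(X_0,Y)\le\sigma$, and $|f-K|\le\sigma/2+\sqrt{\sigma K}$.

(b) $\|F^{1/2}S-SF^{1/2}\|^2\le2\Delta$, and $\operatorname{Tr}FX_0X\le4\sigma$.

(c) $\operatorname{Tr}F(I-\Pi)X\le(5+1/w)\sigma$, and $\Omega(I-\Pi,Y)\le(2+1/w)\sigma$.

(d) $\operatorname{Tr}\Pi X\le a+\sigma/(w\lambda)$, and $t_F-5\sigma/w\le\lambda a\le t_F/(1-w)$.

(e) $\|\Pi A\Pi'T-AT\|^2\le(7+2/w)\sigma$, and $\|\Pi A\Pi'T\|^2\ge g-(19+5/w)\sigma$.

**Remark.** Suppose LRMi and RLMi both lose nearly the factor 2. Then $\sigma$ is small for an optimal pair, and almost all of its error comes from directions just above the truncation point.

**Proof.** (a) The first inequality restates $J_{\rm seq}\le J(X_0,Y)$. For the second, $|\sqrt f-\sqrt g|\le\sqrt D$ gives $|f-g|\le2\sqrt{DK}$, while $f+g=2K-D$.

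(b) Work in the basis $(\mathbf u_j)$ and put $x_j=X_{jj}$. Since $\sum_jx_j=r-k$,

$$\Delta=\sum_{j\le k}(\lambda_j-\lambda)x_j+\sum_{j>k}(\lambda-\lambda_j)(1-x_j). \tag{3.5}$$

From $S\succeq X$ we get $\sum_{l\ne j}S_{jl}^2=x_j-S_{jj}^2\le x_j(1-x_j)$. Also $(\sqrt{\lambda_j}-\sqrt{\lambda_l})^2\le|\lambda_j-\lambda|+|\lambda_l-\lambda|$. Hence

$$\|F^{1/2}S-SF^{1/2}\|^2\le2\sum_j|\lambda_j-\lambda|\,x_j(1-x_j)\le2\Delta .$$

Using $\|X_0SF^{1/2}\|=\|X_0SA\|$, then (a) and Cauchy–Schwarz,

$$(\operatorname{Tr}FX_0X)^{1/2}=\|X_0F^{1/2}S\|\le\sqrt{\Omega(X_0,Y)}+\sqrt D+\sqrt{2\Delta}\le2\sqrt\sigma .$$

(c) Let $P=I-X_0-\Pi$ be the projector for the high indices. For these, $\lambda_j\le(1+1/w)(\lambda_j-\lambda)$, so $\operatorname{Tr}FPX\le(1+1/w)\Delta$. Together with (b) this gives the first bound. Next,

$$\|PSA\|^2=\sum_{j\ \rm high}\sum_l\lambda_lS_{jl}^2\le\lambda\sum_{j\ \rm high}x_j+\sum_{l\le k}(\lambda_l-\lambda)x_l\le(1+1/w)\Delta .$$

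Thus $\Omega(P,Y)\le(\|PSA\|+\sqrt D)^2\le(2+1/w)(\Delta+D)$. Add $\Omega(X_0,Y)$ and use (a).

(d) By (3.5), $\operatorname{Tr}\Pi X\le\sum_{j>k}(1-x_j)\le a+\Delta/(w\lambda)$. A low index satisfies

$$w\lambda_j\le\min(\lambda_j,\lambda-\lambda_j)\le\lambda_jx_j+(\lambda-\lambda_j)(1-x_j).$$

By (b) and (3.5), the low eigenvalues sum to at most $5\sigma/w$. The other $a$ terms of $t_F$ lie in $[(1-w)\lambda,\lambda]$.

(e) Put $e=\|A(I-\Pi')T\|^2=\operatorname{Tr}G(I-\Pi')Y$. The first squared norm is at most $e+\Omega(I-\Pi,Y)$. The second equals $g-e-\|(I-\Pi)A\Pi'T\|^2$, which is at least $g-3e-2\Omega(I-\Pi,Y)$. Apply (c). ■

## 4 The factor $2-1/(150n)$

Directions close to the truncation point can be exchanged cheaply, and we use this freedom to create overlap. For $0\preceq Z\preceq I-X_0$ with $\operatorname{Tr}Z\le a$, set

$$X[Z]=X_0+Z-\frac{\operatorname{Tr}Z}{a}\,\Pi_- .$$

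Then $X[Z]\in\mathcal X$ and $X[Z]\succeq Z$. Define $Y[Z']$ likewise.

If $Z$ is supported on eigenvalues at most $(1+w')\lambda$, then $\operatorname{Tr}FX[Z]\le t_F+(w+w')\lambda a$. With the analogous condition on $Z'$, Proposition 1(d) and (1.2) give

$$J(X[Z],Y[Z'])\le\Big(2+\frac{2(w+w')}{1-w}\Big)J_3^{\rm opt}-\Omega(Z,Z'). \tag{4.6}$$

**Exchange Algorithm.** Transpose the data if necessary so that $b\le a$, and put $B_i=\Pi A_i\Pi'$. Eigenvectors with eigenvalue zero are omitted in both steps.

1. Let $Z'$ project onto the $b$ leading eigenvectors of $\sum_iB_i^\top B_i$.
2. Let $Z$ project onto the $a$ leading eigenvectors of $\sum_iB_iZ'B_i^\top$.

Return the candidate $(X[Z],Y[Z'])$.

**Theorem 1.** For every $n$, the best of LRMi, RLMi and the Exchange Algorithm with $w=1/(8n)$ satisfies

$$J_3\le\Big(2-\frac1{150n}\Big)J_3^{\rm opt}.$$

**Proof.** We first bound the overlap for an arbitrary width $w$, comparing with an arbitrary candidate $(X,Y)$. The matrix $\Pi'Y\Pi'$ lies between $0$ and $I$ and has trace at most $b+\sigma/(w\zeta)$. Also $\|\sum_iB_i^\top B_i\|_{\rm op}\le(1+w)\zeta$. Ky Fan's principle and Proposition 1(e) give

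$$\|BZ'\|^2\ge\|BT\|^2-(1+1/w)\sigma\ge g-(20+6/w)\sigma .$$

The matrix in step 2 has trace $\|BZ'\|^2$ and rank at most $nb$. So, with $\mu=\max(a/b,b/a)$,

$$\Omega(Z,Z')\ge\min(1,\mu/n)\,\big[\min(f,g)-(20+6/w)\sigma\big]. \tag{4.7}$$

For $n=1$, LRMi is optimal by the Eckart–Young theorem. Let $n\ge2$, scale so that $J_3^{\rm opt}=1$, and let $(X,Y)$ be optimal projectors. Then $K=1$ and $J_{\rm seq}=2-\sigma$, so we may assume $\sigma<1/(150n)$. In that case

$$\min(f,g)\ge\frac{141}{150},\qquad(20+48n)\sigma\le\frac{58}{150},\qquad\frac{4w}{1-w}\le\frac{80}{150n},$$

the first by Proposition 1(a). By (4.6) with $w'=w$ and (4.7), the candidate has value at most $2-3/(150n)$. ■

## 5 The factor $2-(4-\varepsilon)/n$

**Theorem 2.** For every $\varepsilon>0$ there are $n_0$ and a randomized polynomial-time algorithm such that, for all $n\ge n_0$ and all $r,c,k,s$,

$$\mathbb E\,J_3\le\Big(2-\frac{4-\varepsilon}{n}\Big)J_3^{\rm opt}.$$

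**Remark.** The algorithm minimizes $K$ to additive accuracy $t_F/n^2$. The ellipsoid method does this in time polynomial in $n,r,c$ and $\log(\|A\|^2/t_F)$. For rational data, this logarithm is polynomial in the input length.

The proof occupies the rest of this section. Fix an integer $\ell\ge2$ and put

$$m=\ell^2,\qquad h=100\ell^4,\qquad w=h/n .$$

We obtain the factor $2-(4-O(1/\ell)-o(1))/n$. The constant in $O(1/\ell)$ is absolute. All other asymptotic notation refers to $n\to\infty$ with $\ell$ fixed, uniformly over the data.

Scale so that $J_3^{\rm opt}=1$. The algorithm returns the best of the candidates constructed below, so in the analysis we may assume $J_{\rm seq}>2-4/n$. Every candidate with $K\le1+n^{-2}$ then has $0\le\sigma\le5/n$, and Proposition 1 gives

$$f,g,t_F,t_G=1+o(1),\qquad 1-25/h-o(1)\le\lambda a,\ \zeta b\le1+o(1). \tag{5.8}$$

By (4.6), it suffices to find $Z\preceq\Pi$ and $Z'\preceq\Pi'$, of traces at most $a$ and $b$, with overlap at least $5h/n$. This is possible in two cases.

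### 5.1 Unbalanced or small windows

**Case A: $\mu\ge10h$.** By (4.7), the Exchange Algorithm has overlap at least $(10h/n)(1-30/h-o(1))\ge5h/n$.

**Case B: $\mu<10h$ and $\min(a,b)<m$.** Here $ab\le10hm^2$. Let $(X,Y)$ be optimal projectors. Then $\|XAY\|^2=f+g-1=1+o(1)$, so Proposition 1(e) gives

$$\Omega(\Pi X\Pi,\Pi'Y\Pi')=\|X\Pi A\Pi'Y\|^2\ge\tfrac12 .$$

The two arguments have traces at most $f/\lambda\le2a$ and $g/\zeta\le2b$. By bilinearity, some unit vectors $x,y$ in the ranges of $\Pi,\Pi'$ satisfy $\sum_i(x^\top A_iy)^2\ge1/(80hm^2)$.

We search by nets on small groups of coordinates, a device known from tensor norm approximation [21]. Split the $n$ indices into at most $2n/d$ groups of size at most $d=3200h^2m^2$. Take a $\frac12$-net of the unit sphere of each group. One group carries at least a fraction $d/(2n)$ of the last sum. So some net point $\theta$ has

$$\|\Pi A_\theta\Pi'\|_{\rm op}^2\ge\frac14\cdot\frac d{2n}\cdot\frac1{80hm^2}=\frac{5h}n .$$

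There are $O(n)$ net points. Take the best one, and let $Z,Z'$ project onto the leading singular pair of $\Pi A_\theta\Pi'$.

### 5.2 The convex solution

From now on $\mu<10h$ and $\min(a,b)\ge m$. Let $(X,Y)$ be the computed near-minimizer of $K$, so that $K\le1+n^{-2}$.

This pair is itself a candidate, of value $2K-D-\Omega(X,Y)$. We may therefore assume $D+\Omega(X,Y)\le5/n$. Since $\|XA\|\le\|SAT\|+\sqrt D$ and $\|SAT\|^2=\Omega(X,Y)$,

$$\operatorname{Tr}FX^2\le10/n. \tag{5.9}$$

Let $\hat\Pi,\hat\Pi'$ be defined like $\Pi,\Pi'$, but with the larger width $n^{-1/2}$. The numbers $a,b$ still refer to the width $w$. Put

$$\hat A_i=\hat\Pi A_i\hat\Pi',\qquad\alpha=(1+n^{-1/2})\lambda,\qquad\beta=(1+n^{-1/2})\zeta,$$

$$\rho=\alpha\hat\Pi X\hat\Pi,\quad\rho'=\beta\hat\Pi'Y\hat\Pi',\quad\Phi(H)=\frac1\beta\sum_i\hat A_iH\hat A_i^\top,\quad\Psi(H)=\frac1\alpha\sum_i\hat A_i^\top H\hat A_i .$$

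We have $\sum_i\hat A_i\hat A_i^\top\preceq\alpha I$ and $\sum_i\hat A_i^\top\hat A_i\preceq\beta I$. Thus $\Phi$ and $\Psi$ do not increase the trace norm of a symmetric matrix. Applying Cauchy–Schwarz to $\sum_i\langle H'\hat A_i,\hat A_iH\rangle$ also gives $\|\Phi(H)\|\le\sqrt{\alpha/\beta}\,\|H\|$ for every $H$, and similarly for $\Psi$. By (5.8), both $\alpha/\beta$ and $\beta/\alpha$ are at most $20h$.

We claim that the following properties, with their column versions, may be assumed.

(P1) $\operatorname{Tr}\rho=1+o(1)$ and $\|\Phi(\rho')-\rho\|_1=o(1)$.

(P2) $\sqrt a\,\|\rho\|=o(1)$ and $\operatorname{Tr}(I-\Pi)\rho\le5/h+o(1)$.

(P3) $\operatorname{Tr}(\hat A_\theta\rho'\hat A_\theta^\top)/\beta\le n^{-1/4}$ for every unit $\theta$.

For (P1), apply Proposition 1 with width $n^{-1/2}$. Parts (b) and (c) give $\|SF^{1/2}-\sqrt\alpha\,\hat\Pi S\|=o(1)$. Parts (a) and (e) give $\|\hat AT-SA\|=o(1)$. Now use

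$$\|MM^\top-M'M'^\top\|_1\le(\|M\|+\|M'\|)\,\|M-M'\|. \tag{5.10}$$

It shows that $\rho$ and $\Phi(\rho')$ are both within $o(1)$ in trace norm of $SFS$, whose trace is $f$.

For (P2), Eq. (5.9) gives $\|\rho\|^2\le10\alpha^2/(\lambda n)$, and (3.5) gives $\operatorname{Tr}(I-\Pi)\rho\le\alpha\Delta/(w\lambda)$. Use (5.8) and $\Delta\le5/n$.

For (P3), the left side is the quadratic form $\operatorname{Tr}(\hat A_\theta Y\hat A_\theta^\top)$, so its maximizer $\theta$ can be computed. Suppose the maximum exceeds $n^{-1/4}$. Since $\operatorname{Tr}\hat\Pi'Y\le2b\le20h\min(a,b)$, the $\min(a,b)$ largest squared singular values of $\hat A_\theta$ sum to at least $n^{-1/4}/(20h)$. Let $Z,Z'$ project onto the corresponding singular vectors, omitting zero singular values. By (4.6) with $w'=n^{-1/2}$, this candidate has value at most

$$2+O(n^{-1/2})-n^{-1/4}/(20h)<2-4/n,$$

and we are done. So (P3) may be assumed.

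### 5.3 Path vectors

Put $N=\lfloor\min(a,b)/m\rfloor$, $p=\lfloor a/N\rfloor$ and $q=\lfloor b/N\rfloor$. Then

$$m\le\min(p,q)\le2m,\qquad\max(p,q)\le20hm,\qquad1-\frac1m\le\frac{Np}a,\ \frac{Nq}b\le1 .$$

We construct $p$ row directions and $q$ column directions with large overlap. The construction is a matrix-valued form of the Alon–Boppana test vectors [16] and of Gaussian waves on trees [5].

Take the complete bipartite graph with $p$ left and $q$ right vertices. Attach independent Gaussian vectors, called *seeds*:

- $\gamma_u\sim\mathcal N(0,\rho)$ to each left vertex $u$;
- $\gamma_v\sim\mathcal N(0,\rho')$ to each right vertex $v$;
- $\theta_{uv}\sim\mathcal N(0,I_n)$ to each edge $uv$.

Let $B_{uv}=\hat A_{\theta_{uv}}$, $W_{uv}=B_{uv}/\sqrt\beta$ and $W_{vu}=B_{uv}^\top/\sqrt\alpha$. For a directed path $\pi=(z_0,\dots,z_j)$ with distinct vertices, put

$$y_\pi=W_{z_jz_{j-1}}\cdots W_{z_1z_0}\gamma_{z_0}.$$

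Let $\mathcal P_j(z)$ be the set of such paths of length $j$ ending at $z$, and define

$$\xi_z=\frac1{\sqrt{\ell+1}}\sum_{j=0}^{\ell}|\mathcal P_j(z)|^{-1/2}\sum_{\pi\in\mathcal P_j(z)}y_\pi .$$

Collect the left vectors in $\Xi\in\mathbb R^{r\times p}$ and the right vectors in $\Xi'\in\mathbb R^{c\times q}$. The number of paths is bounded in terms of $\ell$.

**Proposition 2.** The following hold, together with the column versions of (i) and (ii).

(i) $\|\mathbb E\,\xi_u\xi_u^\top-\rho\|_1=o(1)$ for each left vertex $u$.

(ii) $\mathbb E\|\Xi^\top\Xi-I_p\|^2=o(1)$.

(iii) Let $P\preceq\Pi$ and $P'\preceq\Pi'$ be fixed projectors with $\operatorname{Tr}(I-P)\rho\le6/h$ and $\operatorname{Tr}(I-P')\rho'\le6/h$. Then

$$\mathbb E\|\Xi^\top PAP'\Xi'\|^2\ge\big(1-O(1/\ell)-o(1)\big)\frac{(\sqrt{\beta p}+\sqrt{\alpha q})^2}{n}.$$

**Proof.** (i) The covariance of $y_\pi$ results from applying $\Phi$ and $\Psi$ alternately to $\rho$ or $\rho'$. By (P1), it is within $o(1)$ in trace norm of $\rho$ or $\rho'$, according to the side on which $\pi$ ends. Distinct paths with the same endpoint have different edge sets. Changing the sign of one edge seed shows that their vectors are uncorrelated. The squared coefficients in $\xi_z$ sum to one, so (i) follows.

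(ii) Let $\pi,\pi'$ end on the same side. It suffices to show that $\langle y_\pi,y_{\pi'}\rangle$ tends in mean square to 1 if $\pi=\pi'$, and to 0 otherwise.

For a bilinear form $\phi$ and independent copies $\gamma,\tilde\gamma$ of a centered Gaussian vector, Wick's formula gives

$$\mathbb E\,\phi(\gamma,\gamma)^2\le(\mathbb E\,\phi(\gamma,\gamma))^2+2\,\mathbb E\,\phi(\gamma,\tilde\gamma)^2 .$$

Each path vector is linear in each of its seeds. Apply the inequality in turn to every seed in the set $\mathcal S$ shared by $\pi$ and $\pi'$. This gives

$$\mathbb E\langle y_\pi,y_{\pi'}\rangle^2\le\sum_{\mathcal I\subseteq\mathcal S}2^{|\mathcal S\setminus\mathcal I|}\tau_{\mathcal I},\qquad\tau_{\mathcal I}=\mathbb E\big(\mathbb E_{\mathcal I}\langle y_\pi,\tilde y_{\pi'}\rangle\big)^2. \tag{5.11}$$

Here $\tilde y_{\pi'}$ uses fresh copies of the seeds outside $\mathcal I$, and $\mathbb E_{\mathcal I}$ averages over the seeds in $\mathcal I$.

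Write the square using two independent copies of the seeds in $\mathcal I$. Let $y_\pi^{(1)},y_\pi^{(2)}$ use these two copies and share all other seeds. Let $H_\pi$ be the average of $y_\pi^{(1)}y_\pi^{(2)\top}$ over those other seeds. Then $\tau_{\mathcal I}=\mathbb E\langle H_\pi,H_{\pi'}\rangle$.

The matrix $H_\pi$ is built along the path. An edge in $\mathcal I$ acts by $H\mapsto W^{(1)}HW^{(2)\top}$. This does not increase $\mathbb E\|H\|^2$, because $\mathbb E\,W^\top W\preceq I$. An edge outside $\mathcal I$ acts by $\Phi$ or $\Psi$, which are bounded in Frobenius norm. Thus $\mathbb E\|H_\pi\|^2=O(1)$.

We claim that $\mathbb E\|H_\pi\|^2=o(1)$ whenever $\pi$ has a seed outside $\mathcal I$. Consider the first such seed along the path.

- If it is the starting seed, the initial matrix is $\rho$ or $\rho'$. Its norm is $o(1)$ by (P2).
- Otherwise it belongs to an edge, say one traversed from right to left. The matrix before this edge is $y\tilde y^\top$, where $y,\tilde y$ are independent with a common covariance $C$ and $\|C-\rho'\|_1=o(1)$. Expanding the square gives
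$$\mathbb E\|\Phi(y\tilde y^\top)\|^2=\|\Gamma\|^2,\qquad\Gamma_{ij}=\operatorname{Tr}(\hat A_iC\hat A_j^\top)/\beta .$$
The matrix $\Gamma$ is positive semidefinite with trace at most $1+o(1)$. Its operator norm is $o(1)$, by (P3) and $\hat A_\theta^\top\hat A_\theta\preceq\beta I$ for unit $\theta$. Hence $\|\Gamma\|^2=o(1)$.

The remaining steps are bounded, which proves the claim.

If $\pi\ne\pi'$, their sets of seeds differ, so every term of (5.11) is $o(1)$. If $\pi=\pi'$, every term is $o(1)$ except $\tau_{\mathcal S}=(\mathbb E\|y_\pi\|^2)^2$. So $\|y_\pi\|^2$ has mean $1+o(1)$ and variance $o(1)$.

(iii) Fix an edge $uv$ and expand $\mathbb E\,\xi_u^\top B_{uv}\xi_v$ over pairs of paths. By sign symmetry, a pair contributes only if its two edge sets differ exactly in $uv$. One path is then the other followed by this edge.

Suppose the path to $u$ is the longer one, of length $j+1$. Before coefficients, the pair contributes $\sqrt\beta\,(1+o(1))$. There are $|\mathcal P_{j+1}(u)|/q$ such pairs. This is also the number of paths in $\mathcal P_j(v)$ that avoid $u$, which by symmetry is at least $(1-\ell/p)|\mathcal P_j(v)|$. With their coefficients, these pairs contribute at least

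$$\frac{1-o(1)}{\ell+1}\sqrt{1-1/\ell}\,\sqrt{\beta/q}.$$

Sum over $j=0,\dots,\ell-1$ and add the pairs in which the path to $v$ is longer:

$$\mathbb E\,\xi_u^\top B_{uv}\xi_v\ge\big(1-O(1/\ell)-o(1)\big)\big(\sqrt{\beta/q}+\sqrt{\alpha/p}\big). \tag{5.12}$$

Next we insert the projectors. Let $\eta=\eta_0+\sum_i\theta_{uv,i}\eta_i$ and $\eta'=\eta'_0+\sum_i\theta_{uv,i}\eta'_i$, with coefficients independent of $\theta_{uv}$. Then

$$|\mathbb E\,\eta^\top B_{uv}\eta'|=\Big|\sum_i\mathbb E\big(\eta_0^\top\hat A_i\eta_i'+\eta_i^\top\hat A_i\eta_0'\big)\Big|\le\big(\max(\alpha,\beta)\,\mathbb E\|\eta\|^2\,\mathbb E\|\eta'\|^2\big)^{1/2}.$$

Apply this to the pairs $((I-P)\xi_u,\xi_v)$ and $(P\xi_u,(I-P')\xi_v)$. By (i), replacing $B_{uv}$ with $PB_{uv}P'$ changes the left side of (5.12) by at most $\sqrt{\max(\alpha,\beta)}\,(2\sqrt{6/h}+o(1))$.

Suppose $b\le a$; the other case is symmetric. Then $\alpha\le2\beta$ and $q\le2m$, so $\max(\alpha,\beta)\le4m\beta/q$. Since $\sqrt{m/h}=1/(10\ell)$, the change is absorbed by the error terms of (5.12).

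Finally, $P\hat A_iP'=PA_iP'$ and $\mathbb E\|\theta_{uv}\|^2=n$. Cauchy–Schwarz gives

$$(\mathbb E\,\xi_u^\top PB_{uv}P'\xi_v)^2\le n\,\mathbb E\sum_i(\xi_u^\top PA_iP'\xi_v)^2 .$$

Summing over the $pq$ edges proves (iii). ■

### 5.4 Rounding

For $t=1,\dots,N$, let $Q_t$ project onto the range of $Z_1+\dots+Z_{t-1}$, and put $P_t=\Pi-Q_t$. Draw a fresh pair $(\Xi,\Xi')$ and set

$$Z_t=\frac{P_t\Xi\Xi^\top P_t}{\max(1,\|\Xi\|_{\rm op}^2)}.$$

Define $P_t'$ and $Z_t'$ in the same way from $\Xi'$. Let $Z=\sum_tZ_t$ and $Z'=\sum_tZ'_t$. The $Z_t$ are contractions with mutually orthogonal ranges, so $0\preceq Z\preceq\Pi$ and $\operatorname{Tr}Z\le Np\le a$. The last candidate is $(X[Z],Y[Z'])$.

*The overlap.* By (P2), $\operatorname{Tr}Q_t\rho\le\sqrt a\,\|\rho\|=o(1)$, whatever happened earlier. So Proposition 2(iii) applies to $\Theta=\|\Xi^\top P_tAP_t'\Xi'\|^2$, conditionally on the past.

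The variable $\Theta$ is a nonnegative polynomial of degree at most $4\ell+4$ in Gaussian variables. The $L^1$ and $L^2$ norms of such polynomials are equivalent, with a constant depending only on the degree [13, Ch. 5]. An event of probability $o(1)$ therefore carries only an $o(1)$ fraction of $\mathbb E\Theta$. By Proposition 2(ii), the denominators in $Z_t,Z_t'$ are $1+o(1)$ outside such an event. Hence $\mathbb E\,\Omega(Z_t,Z_t')\ge(1-o(1))\,\mathbb E\Theta$.

Now $\Omega(Z,Z')\ge\sum_t\Omega(Z_t,Z'_t)$ and $N(\sqrt{\beta p}+\sqrt{\alpha q})^2\ge4\sqrt{\alpha Np\cdot\beta Nq}$. With (5.8) we obtain

$$\mathbb E\,\Omega(Z,Z')\ge\frac{4-O(1/\ell)-o(1)}n. \tag{5.13}$$

*The cost of the exchange.* Estimate (4.6) is too coarse here, so we compare with $X$ directly. Let $\Lambda=(F-\lambda I)\Pi$. Then $0\preceq\Lambda\preceq w\lambda I$ and $\operatorname{Tr}\Lambda X\le\Delta\le5/n$.

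We have $\Lambda P_t=\Lambda(I-Q_t)$, and (5.10) gives $\|(I-Q_t)\rho(I-Q_t)-\rho\|_1=o(1)$. By Proposition 2(i) and (5.8),

$$\mathbb E\operatorname{Tr}\Lambda Z\le a\big(\operatorname{Tr}\Lambda\rho+o(w\lambda)\big)=a\alpha\operatorname{Tr}\Lambda X+o(1/n)\le\operatorname{Tr}\Lambda X+o(1/n).$$

Splitting the spectrum of $F$ into its four parts gives

$$\operatorname{Tr}(F-\lambda I)X[Z]\le\sum_{j\ \rm low}(\lambda_j-\lambda)+\operatorname{Tr}\Lambda Z,$$

$$\operatorname{Tr}(F-\lambda I)X\ge\sum_{j\ \rm low}(\lambda_j-\lambda)+\operatorname{Tr}\Lambda X-w\lambda\operatorname{Tr}\Pi_-X .$$

The last term is $O(n^{-2})$ by Proposition 1(b). Since $X$ and $X[Z]$ have equal traces, $\mathbb E\operatorname{Tr}FX[Z]\le f+o(1/n)$. Likewise $\mathbb E\operatorname{Tr}GY[Z']\le g+o(1/n)$.

Combine these bounds with (5.13) and $f+g\le2K\le2+2n^{-2}$:

$$\mathbb E\,J(X[Z],Y[Z'])\le2-\frac{4-O(1/\ell)-o(1)}{n}.$$

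Choosing first $\ell$ and then $n_0$ large proves Theorem 2. ■

## 6 Error analysis: limits of the improvement

### 6.1 The constant 4

Call a lower bound on $J_3^{\rm opt}$ *additive* if it is multiplied by $d$ when $(A_i,k,s)$ is replaced by $(A_i\otimes I_d,dk,ds)$. The tails $t_F,t_G$ are additive. So is $\min K$, by convexity and averaging over orthogonal transformations of the second tensor factor. Outside Case B, the proof of Theorem 2 uses only these three lower bounds.

**Theorem 3.** For all $n,a\ge1$ and $\varepsilon>0$, there are $n$ maps with $r-k=c-s=a$ for which every additive lower bound is at most $a$, while

$$J_3^{\rm opt}\ge\Big(2-\frac{4+\varepsilon}n\Big)a .$$

**Proof.** Take $A_i=O_i/\sqrt n$ with $O_i$ orthogonal of order $r$, so that $F=G=I$. For the data $A_i\otimes I_r$, choose $X=Y=I_r\otimes P$ with $P$ a projector of rank $a$. This pair has value $ra$, so every additive lower bound for the original data is at most $a$.

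Let $u_1,\dots,u_n$ be the generators of the free group $\mathbb F_n$, acting on $\ell^2(\mathbb F_n)$ by left translation. By Bordenave and Collins [2, Theorem 3], there is a sequence of orthogonal tuples of growing order such that

$$\Big\|\sum_iO_i\otimes C_i\Big\|_{\rm op}\to\Big\|\sum_iu_i\otimes C_i\Big\|_{\rm op}$$

for all fixed complex matrices $C_i$. The tuples are permutation matrices restricted to the complement of the constant vector.

Let $\bar L,\bar R\in\mathbb R^{r\times a}$ be orthonormal bases of optimal discarded subspaces. Then $J_3^{\rm opt}=2a-\frac1n\sum_i\|\bar L^\top O_i\bar R\|^2$. Pass to a subsequence on which $\bar L^\top O_i\bar R\to N_i$.

The linear map $u_i\mapsto N_i$ is completely contractive. By Wittstock's extension theorem [18, Ch. 8], it extends to a complete contraction $\varphi$ from all bounded operators on $\ell^2(\mathbb F_n)$ to the $a\times a$ matrices.

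We use the splitting of Haagerup and Pisier [10]. Let $e_i$ and $e_i'$ project onto the reduced words beginning with the $i$th generator and with its inverse, respectively. Then $u_i=e_iu_i+u_ie_i'$. The row $(e_iu_i)_i$ and the column $(u_ie'_i)_i$ have norm at most 1, and so do their images under $\varphi$. Taking traces gives

$$\sum_i\|\varphi(e_iu_i)\|^2\le a,\qquad\sum_i\|\varphi(u_ie_i')\|^2\le a .$$

Hence $\sum_i\|N_i\|^2\le4a$, and a late member of the subsequence has the stated property. ■

### 6.2 Hardness for a fixed number of maps

The Small-Set Expansion Hypothesis [20] concerns regular graphs on $\nu$ vertices with random-walk matrix $W$. It states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.

- Yes: some set $U$ of size $\delta\nu$ has $\mathbf 1_U^\top W\mathbf 1_U\ge(1-\eta)\delta\nu$.
- No: every set $U$ of size $\delta\nu$ has $\mathbf 1_U^\top W\mathbf 1_U\le\eta\delta\nu$.

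Gandhi and Kortsarz [9] used it to prove factor-2 hardness for minimizing the number of edges that touch a vertex set of given size. We carry that idea over to subspaces.

**Theorem 4.** There is an absolute constant $C$ with the following property. If the hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for no fixed $n$ does a randomized polynomial-time algorithm have factor $2-C/\sqrt n$.

**Proof.** We use two published estimates.

(E1) [3, Theorem 2.1] Let $Z$ have $r$ rows and independent centered Gaussian entries. Suppose the variances are at most $\sigma_*^2$, with row sums at most $\sigma_R^2$ and column sums at most $\sigma_C^2$. Then

$$\mathbb E\|ZZ^\top-\mathbb EZZ^\top\|_{\rm op}=O\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log r}+\sigma_*^2\log r\big).$$

(E2) [11; 19, Corollary 4.5] Let $\Gamma_j$ be independent $\nu\times\nu$ matrices with independent centered Gaussian entries of variance $1/\nu$. For $d\times d$ matrices $C_j$,

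$$\mathbb E\Big\|\sum_j\Gamma_j\otimes C_j\Big\|_{\rm op}=O\Big(1+\sqrt{\tfrac{\log d}\nu}\Big)\max\Big(\Big\|\sum_jC_jC_j^\top\Big\|_{\rm op},\Big\|\sum_jC_j^\top C_j\Big\|_{\rm op}\Big)^{1/2}.$$

This is stated there for complex entries. The real case follows by taking real parts.

Take $\eta=n^{-1/2}$. Given the graph, let $A_i$ be the block matrix with $(u,v)$ block $\sqrt{W_{uv}/n}\,\Gamma_{iuv}$, where the $\Gamma_{iuv}$ are as in (E2). Thus $r=c=\nu^2$. Put $a=\delta\nu^2$ and $k=s=r-a$.

By (E1), $\mathbb E\|F-I\|_{\rm op}$ and $\mathbb E\|G-I\|_{\rm op}$ are $O(n^{-1/2})$. Let $\tilde A$ be an independent copy of $A$. Jensen's inequality and the rotation $(A\pm\tilde A)/\sqrt2$ give

$$\mathbb E\Big\|\sum_i(A_i\otimes A_i-\mathbb E\,A_i\otimes A_i)\Big\|_{\rm op}\le2\,\mathbb E\Big\|\sum_iA_i\otimes\tilde A_i\Big\|_{\rm op}=O(n^{-1/2}).$$

For the last step, condition on $\tilde A$ and apply (E2) with coefficients $\sqrt{W_{uv}/n}\,E_{uv}\otimes\tilde A_i$. The two sums in (E2) are then $I\otimes\tilde F/n$ and $I\otimes\tilde G/n$.

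For a candidate $(X,Y)$, let $x_u,y_v$ be the traces of its diagonal blocks divided by $\nu$. The vectors $x,y$ lie in $[0,1]^\nu$ and each sums to $\delta\nu$. Moreover $\mathbb E\,\Omega(X,Y)=\nu x^\top Wy$ and $\|X\|\|Y\|\le a$. So with probability at least $0.99$, all candidates satisfy

$$|J(X,Y)-2a+\nu x^\top Wy|\le C_1a/\sqrt n,$$

where $C_1$ is absolute. In the Yes case, $x=y=\mathbf 1_U$ gives $J_3^{\rm opt}\le(1+(1+C_1)/\sqrt n)a$.

In the No case, the bilinear form $x^\top Wy$ is maximized at indicator vectors of two sets of size $\delta\nu$. Let $U$ be their union. For $\delta\nu\ge3$, a random subset of $U$ of size $\delta\nu$ contains any given pair with probability at least $1/5$. Hence $x^\top Wy\le\mathbf 1_U^\top W\mathbf 1_U\le5\eta\delta\nu$, and $J_3^{\rm opt}\ge(2-(5+C_1)/\sqrt n)a$.

For $C>7+3C_1$, an algorithm with factor $2-C/\sqrt n$ separates the two cases, after a number of repetitions depending only on $n$. Rounding the entries to polynomially many bits preserves the gap. ■

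## 7 Application to Tucker and tensor-train approximation

**Corollary.** The following factors for the squared error are achieved in polynomial time at the prescribed ranks.

(a) For Tucker approximation of order 3 with smallest target rank $n$, the factor $3-1/(150n)$.

(b) For tensor-train approximation of a dense tensor of order $d$ with mode sizes at most $n$, the factor $d-1-\lfloor(d-1)/2\rfloor/(150n)$.

For $n\ge n_0(\varepsilon)$, the constant $1/150$ can be replaced by $4-\varepsilon$ in expectation.

**Remark.** The classical factors are $3$ and $d-1$ [6, 17]. For bounded mode sizes, (b) removes a fixed fraction of the TT-SVD factor at every order $d\ge3$ and all ranks.

**Proof.** Let $E_*$ be the optimal squared error.

(a) Truncate the mode of smallest rank by SVD, at cost at most $E_*$. The compressed tensor is a set of $n$ maps. Compressing an optimal approximant in the same way shows that these maps have $J_3^{\rm opt}\le E_*$. Apply Theorem 1 or 2. The two errors are orthogonal, so their squares add.

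(b) Regard the first index as the row, the second as $i$, and the remaining ones as the column. Pad with zero maps if necessary. With $k,s$ the first two prescribed ranks, $J_3^{\rm opt}\le E_*$. Apply Theorem 1 or 2 and keep $L$.

Given $L$, the best approximation is a truncated SVD of the stacked matrices $L^\top A_i$. It is therefore obtained by projecting the first two indices onto a subspace of $\operatorname{range}(L)\otimes\mathbb R^n$ of dimension at most $s$. Every tensor supported on this subspace satisfies the first two rank constraints.

Pass to coordinates in the subspace and merge the new index with the third. This leaves a problem with two fewer rank constraints. Its optimum is at most $E_*$, because the projection does not increase the later ranks of an optimal approximant. Repeat, and treat a last unpaired constraint by SVD. The successive errors are orthogonal. ■

## 8 Summary

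The factor 2 of 2DSVD can be lowered for every number of maps, uniformly in their sizes and in the ranks. When LRMi and RLMi are close to their worst case, the optimal error is concentrated near the truncation point, where directions can be exchanged to make the row and column errors overlap. A spectral exchange saves $1/(150n)$. Rounding the convex relaxation along paths saves $(4-\varepsilon)/n$ for large $n$, and the constant 4 is the limit for additive lower bounds.

These are worst-case guarantees, and the threshold $n_0(\varepsilon)$ in our proof is very large. We have not shown that $4/n$ is optimal among all efficient algorithms. Under the assumptions of Theorem 4, the best possible saving lies between $(4-o(1))/n$ and $O(1/\sqrt n)$.
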